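# A Short Proof of the Local Minimax Characterization of Nonsmooth Saddle Critical Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yao and Zhou proved the following for a locally Lipschitz functional $J$ on a reflexive Banach space. If a peak selection $p$ with respect to a subspace $L$ is continuous at $v$, the point $p(v)$ has positive distance from $L$, and $J\circ p$ has a local minimum at $v$, then $p(v)$ is a Clarke critical point. We prove this theorem in a few lines from the definition of the generalized directional derivative. The proof uses no subdifferential calculus, mean value theorem, separation theorem or pseudo-gradient, and it is valid in every real normed space. In Banach spaces, under the same continuity and distance assumptions, it also gives the stepsize inequality of the local minimax algorithm with any constant less than $1$ in place of $1/4$.

**Keywords.** Peak Selection, Generalized Directional Derivative, Nonsmooth Saddle Point, Local Minimax Method

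**AMS(MOS) subject classifications.** 58E05, 58E30, 49J52

**Abbreviated title.** Short Proof of a Minimax Characterization

## 1 Introduction

Throughout, $B$ is a real normed space with dual $B^*$, and $J:B\to\mathbb R$ is a functional. We work with Clarke's notions of derivative and gradient [2].

**Definition 1.1.** *Suppose that $J$ is Lipschitz near $u\in B$. For $h\in B$ put*

$$J^0(u;h)=\limsup_{q\to u,\ \tau\downarrow 0}\frac{J(q+\tau h)-J(q)}{\tau},$$

*and let $\partial J(u)=\{\zeta\in B^*:\langle\zeta,h\rangle\le J^0(u;h)\ \ \forall h\in B\}$.*

Following Chang [1], we call $u$ a critical point when $0\in\partial J(u)$. By the definition of $\partial J(u)$, this says exactly that

$$J^0(u;h)\ge 0\qquad\forall h\in B. \tag{1.1}$$

Li and Zhou [5] characterized saddle points of $C^1$ functionals on Hilbert spaces by two local optimization problems, and based a numerical method on this characterization. See [6] for a later development in the smooth case. Yao and Zhou [10, Theorems 2.1 and 2.2] extended the characterization to locally Lipschitz functionals on Hilbert spaces and on reflexive Banach spaces. Yao [9] continued the study of the method for a subclass of such functionals on Hilbert spaces; we have not compared our argument with the text of that paper.

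The proof in [10] is by contradiction. It takes an element of least norm in $\partial J(u)$ and, in the Banach case, converts it into a pseudo-generalized-gradient by means of reflexivity and a separation theorem. It then obtains a descent estimate from Lebourg's mean value theorem and the weak upper semicontinuity of $\partial J$. A related theorem of Figueiredo and Pimenta [4, Theorem 2], on minimizers over a Nehari set for a special class of locally Lipschitz functionals, is proved with a deformation lemma and degree theory.

The purpose of this paper is to show that the Yao–Zhou theorem needs none of these tools. Given *any* direction $h$, we tilt the subspace on which $J$ is maximized towards $h$. The new peak is then exactly a small positive multiple of $h$ away from a point $q$ of the old subspace. The value of $J$ at $q$ is at most the old peak value, and the value at the new peak is at least that. This gives a nonnegative difference quotient in Definition 1.1, and hence (1.1).

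Two ideas in this argument come from earlier work.

- The comparison of the new peak with a nearby point of the old subspace occurs in the proof of [10, Lemma 2.1], for the steepest descent direction and in combination with the mean value theorem. It is an envelope argument of Danskin's type [3]. Szulkin and Weth [8] use a similar comparison to differentiate the reduced functional in the smooth Nehari method.
- Checking (1.1) directly, without passing to $B^*$, is a familiar device. Pang [7, Proposition 3.2] combines it with a translation of affine subspaces in a different minimax problem.

Our contribution is the observation that, for peak selections, the comparison can be made in every direction and is already a Clarke difference quotient. This removes the rest of the proof in [10], together with the reflexivity assumption.

Section 2 contains the whole proof, which uses no cited result. Section 3 derives the stepsize inequality from the same lemma. Section 4 gives examples which illustrate the proof and show the role of the hypotheses.

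### 1.1 Definitions and Notation

Let $B=L\oplus L'$ be a direct sum of linear subspaces, and let $\mathcal P$ be the projection onto $L'$ along $L$. Write $S_{L'}$ for the unit sphere of $L'$, and set $[L,v]=L+\mathbb Rv$ for $v\in S_{L'}$. The distance $\operatorname{dis}(x,L)=\inf_{w\in L}\|x-w\|$ is a continuous seminorm on $B$ that vanishes on $L$.

**Definition 1.2** ([5, 10])**.** *A local peak selection of $J$ w.r.t. $L$ at $v\in S_{L'}$ is a map $p$ from a neighborhood of $v$ in $S_{L'}$ into $B$ such that each $p(v')$ belongs to $[L,v']$ and is a local maximum point of $J$ restricted to $[L,v']$.*

**Remark 1.1.** (a) In [10] the subspaces $L$ and $L'$ are closed. We need neither this nor the continuity of $\mathcal P$, and $L$ may have infinite dimension.

(b) We number the statements of [10] as in its preprint of July 29, 2004. In the displayed formula for $J^0$ in that version, the base point of the quotient is misprinted as fixed. The proofs there use Clarke's derivative, as we do. See also Example 4.1.

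## 2 The Local Minimax Characterization

The following lemma treats Hilbert and Banach spaces together.

**Lemma 2.1.** *Let $B=L\oplus L'$ be a real normed space and let $p$ be a local peak selection of $J$ w.r.t. $L$ at $v\in S_{L'}$. Suppose that $J$ is Lipschitz near $u=p(v)$, that $p$ is continuous at $v$, and that $\operatorname{dis}(u,L)>0$, so that $u\in tv+L$ with $t\ne0$. For $h\in B$ and small $s>0$ put*

$$v(s)=\frac{v+st^{-1}\mathcal Ph}{\|v+st^{-1}\mathcal Ph\|}\in S_{L'}.$$

*Then*

$$\limsup_{s\downarrow0}\frac{J(p(v(s)))-J(u)}{s}\le J^0(u;h). \tag{2.1}$$

*Proof.* Write $u_s=p(v(s))$. As $s\downarrow0$ we have $v(s)\to v$, and hence $u_s\to u$. Modulo $L$, the vector $u+sh$ is a nonzero multiple of $v(s)$. Since $u_s\in[L,v(s)]$, there is $\lambda_s\in\mathbb R$ with

$$u_s\in\lambda_s(u+sh)+L .$$

It follows that

$$|\lambda_s-1|\operatorname{dis}(u+sh,L)=\operatorname{dis}(u_s-u-sh,L)\to0,$$

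and $\operatorname{dis}(u,L)>0$ gives $\lambda_s\to1$.

The point $q_s=u_s-s\lambda_sh$ lies in $\lambda_su+L\subset[L,v]$ and tends to $u$. Since $u$ is a local maximum point on $[L,v]$, we have $J(q_s)\le J(u)$ for small $s$. Thus

$$\frac{J(u_s)-J(u)}{s}\le\lambda_s\,\frac{J(q_s+s\lambda_sh)-J(q_s)}{s\lambda_s}.$$

The last quotient is bounded because $J$ is Lipschitz near $u$, and its upper limit is at most $J^0(u;h)$ by Definition 1.1. As $\lambda_s\to1$, this proves (2.1). ∎

The characterization follows at once.

**Theorem 2.1.** *Let $B=L\oplus L'$ be a real normed space and let $p$ be a local peak selection of $J$ w.r.t. $L$ at $v\in S_{L'}$. Suppose that $J$ is Lipschitz near $p(v)$ and that*

(1) *$p$ is continuous at $v$ and $\operatorname{dis}(p(v),L)>0$,*

(2) *$v$ is a local minimum point of $J\circ p$ on $S_{L'}$.*

*Then $0\in\partial J(p(v))$.*

*Proof.* By (2), the left side of (2.1) is nonnegative for every $h\in B$. Hence (1.1) holds at $u=p(v)$. ∎

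**Remark 2.1.** (a) When $B$ is a Hilbert space and $L'=L^\perp$, this is [10, Theorem 2.1]. When $B$ is a reflexive Banach space, it gives [10, Theorem 2.2].

(b) Maximality was used only at $p(v)$. For $v'\ne v$ the proof needs only $p(v')\in[L,v']$.

## 3 The Stepsize Rule

The algorithm of [10] relies on a quantitative descent estimate, which is also a special case of Lemma 2.1. To state it in terms of $\partial J$ we use one standard fact [2, Proposition 2.1.2]: if $B$ is a Banach space and $J$ is Lipschitz near $u$, then

$$J^0(u;h)=\max\{\langle\zeta,h\rangle:\zeta\in\partial J(u)\}\qquad\forall h\in B. \tag{3.1}$$

**Lemma 3.1.** *Under the assumptions of Lemma 2.1, let $B$ be a Banach space. Suppose that $z^*\in B$ and $\mu>0$ satisfy $\langle\zeta,z^*\rangle\ge\mu^2$ for all $\zeta\in\partial J(u)$, and put*

$$v(s)=\frac{v-\operatorname{sign}(t)\,s\,\mathcal Pz^*}{\|v-\operatorname{sign}(t)\,s\,\mathcal Pz^*\|}.$$

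*Then $\mathcal Pz^*\neq0$, and for each $\theta\in(0,1)$ and all sufficiently small $s>0$,*

$$J(p(v(s)))-J(p(v))<-\theta\,s\,|t|\,\mu^2. \tag{3.2}$$

*Proof.* The curve $v(s)$ is that of Lemma 2.1 for $h=-|t|z^*$. By (3.1), $J^0(u;h)\le-|t|\mu^2<-\theta|t|\mu^2$, so (2.1) gives (3.2). If $\mathcal Pz^*$ were zero, then $v(s)=v$, contrary to (3.2). ∎

**Remark 3.1.** By its definition in [10], a pseudo-generalized-gradient at a noncritical point $u$ satisfies the hypothesis on $z^*$ with $\mu=\min\{\|\zeta\|:\zeta\in\partial J(u)\}$. Taking $\theta=1/4$ therefore recovers [10, Lemma 2.3] and its Hilbert space version.

## 4 Examples

In this section $B=L'=\mathbb R^2$ with the Euclidean norm, $L=\{0\}$ and $v=(1,0)$. The unit vectors near $v$ are $v_m=(1,m)/\sqrt{1+m^2}$ with $|m|<1$, and $[L,v_m]$ is the line $y=mx$.

**Example 4.1** (The base point must move). Let $J(x,y)=|y|-|x-1|$. Then $p(v_m)=(1,m)$ is a continuous peak selection and $J(p(v_m))=|m|$. By Theorem 2.1, $u=(1,0)$ is critical, and it is clearly a saddle point.

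For $h=(1,0)$, the quotient $(J(u+\tau h)-J(u))/\tau$ equals $-1$ for all $\tau>0$, so quotients based at $u$ cannot establish (1.1). The proof of Lemma 2.1 instead produces $\lambda_s=1/(1+s)$ and $q_s=(\lambda_s,0)$. The quotient based at $q_s$ equals $+1$.

**Example 4.2** (The distance condition cannot be dropped). Let $J(x,y)=y-|x|$. The origin maximizes $J$ on each line $y=mx$ with $|m|<1$. So $p\equiv0$ is a continuous local peak selection, and $J\circ p$ is constant. However, $J^0(0;(0,-1))=-1$, so the origin is not critical.

**Example 4.3** (Continuity cannot be dropped). Let

$$J(x,y)=\max\{y-(x-1)^2,\ -y-(x-3)^2\}.$$

On the line $y=mx$, the first expression has maximum $m+m^2/4$ at $x=1+m/2$. The second has maximum $-3m+m^2/4$ at $x=3-m/2$. Let $p(v_m)$ be the first of these points for $m\ge0$ and the second for $m<0$. Then $p(v_m)$ is a global maximum point on its line, and

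$$J(p(v_m))=\tfrac14m^2+\max\{m,-3m\}\ge0=J(p(v)).$$

Every hypothesis of Theorem 2.1 holds except the continuity of $p$ at $v$. But $J$ is smooth near $p(v)=(1,0)$, and its gradient at that point is $(0,1)$.

**Example 4.4** (The range of $\theta$ is optimal). Let $J(x,y)=y-(x-1)^2$ and $p(v_m)=(1+m/2)(1,m)$. Lemma 3.1 applies with $z^*=(0,1)$, $\mu=t=1$ and $v(s)=v_{-s}$. Here

$$J(p(v(s)))-J(p(v))=-s+\tfrac14s^2>-s,$$

so (3.2) fails for $\theta=1$.
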